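# A Minimax Stability Analysis of Fine-Tuning: What Any Stabilizing Method Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuned models can change substantially when the training data are perturbed, and many methods aim to prevent this. Existing guarantees for fine-tuning typically replace the loss by a convex approximation. We ask how stable *any* method can be without that approximation. We study smooth losses that satisfy the Polyak–Łojasiewicz inequality near the pre-trained weights, so that gradient descent converges linearly to a global minimum. With $n$ training examples, we construct such a loss with $O(n\log^2 n)$ parameters and condition number $O(\log^2 n)$ on which every accurate algorithm is unstable. Removing one percent of an i.i.d. training set moves the output by a constant, even if the two runs share their seed and have unlimited computation. We then determine the optimal stability. With $d$ tunable parameters, $k$ removed examples and a sufficiently large polylogarithmic condition number, it is $\min\{\sqrt{kd},k\}/n$ up to logarithmic factors. Convex losses allow $\sqrt k/n$. Three randomized variants of gradient descent give the upper bounds. Thus the threshold for stabilizing fine-tuning against the removal of a fixed fraction of the data lies at $n\approx d$.

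## 1 Introduction

Two runs of the same fine-tuning procedure can produce quite different models, particularly on small datasets (Devlin et al., 2019; Dodge et al., 2020). Proposed remedies include longer training with smaller learning rates (Mosbach et al., 2021) and noise regularization (Hua et al., 2021).

Fu, So and Collier (2023) sought a theory that explains such remedies and guides the design of new ones. They measure instability by the distance between the weights obtained with and without one example. For full fine-tuning they obtain a bound of order $1/n$ that does not involve the number of parameters. The bound is proved for a strongly convex second-order Taylor approximation of the loss.

Strong convexity forces a unique minimizer, whereas over-parameterized models have many. Its standard replacement is the Polyak–Łojasiewicz (PL) inequality in a ball around the initialization (Oymak and Soltanolkotabi, 2019; Liu et al., 2022). This inequality preserves the linear convergence of gradient descent. One might expect it to preserve stability as well, at least if a well-designed method chooses among the minimizers.

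We show that no method can do so in general, and we determine what can be achieved instead. Table 1 summarizes the results.

| Method | Loss | Stability when $k$ of $n$ examples are removed | Theoretical basis |
|---|---|---|---|
| Randomly Stopped Gradient Descent | convex and PL | $\lesssim \sqrt k/n$ | Theorem 3 |
| Randomly Stopped Gradient Descent | PL | $\lesssim (\kappa/\varepsilon)^{C\kappa}\sqrt k/n$ | Theorem 3 |
| Coupled Noise Injection | PL | $\lesssim \sqrt{kd}/n$ | Theorem 3 |
| Checked Minibatch Descent | PL | $\lesssim k/n$ | Theorem 3 |
| **Every accurate method** | worst-case PL | $\gtrsim \min\{e^{c\sqrt\kappa},\sqrt d,\sqrt k\}\,\sqrt k/n$ | Theorems 1 and 2 |

*Table 1: Here $\kappa$ is the condition number and $\varepsilon$ is the optimization accuracy. Factors polynomial in $\kappa/\varepsilon$ and $\log n$ are omitted.*

We make three contributions. (1) We give a well-conditioned problem on which optimization and generalization are easy, yet every accurate algorithm is unstable. (2) We determine the optimal dependence of stability on $n$, $k$ and $d$, up to logarithmic factors. (3) We give three methods that attain the upper bounds without convexity. To our knowledge, these are the first lower bounds on model stability under a PL condition that apply to all algorithms.

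## 2 Theoretical Analysis

### 2.1 Notation

The tunable weights are $w\in\mathbb R^d$, the pre-trained weights are $w_0$, and the loss on an example $z$ is $f(w,z)$. For a training set $S=(z_1,\dots,z_n)$, put
$$F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad \mathcal E_S(w)=F_S(w)-\inf F_S .$$
We call $w$ *$\varepsilon$-optimal for $S$* if $\mathcal E_S(w)\le\varepsilon$. The set $S^I$ is obtained by deleting the examples indexed by $I$. The remaining examples keep their indices, and $F_{S^I}$ is their average loss. We write $S^i$ for $S^{\{i\}}$.

An algorithm $\mathcal A$ is any measurable map from a training set and a random seed $\omega$ to $\mathbb R^d$. It may depend on $f$ and $w_0$ arbitrarily. It is *$\varepsilon$-accurate* if, on every training set, its output is almost surely $\varepsilon$-optimal. Whenever we compare two runs, they use the same seed.

Norms are Euclidean or operator norms. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

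### 2.2 Stability Analysis for Over-Parameterized Fine-Tuning

The theory of Fu, So and Collier removes one example, following Schliserman and Koren (2022). Their data perturbation experiment removes ten percent of the examples. The following definition covers both cases.

**Definition 1 (Leave-$k$-out Model Stability).** Let $S\sim\mathcal D^n$, and let $I$ be an independent, uniformly random $k$-subset of $\{1,\dots,n\}$. We define
$$\mathrm{Stab}_{n,k}(\mathcal A,\mathcal D)=\mathbb E_{S,I,\omega}\|\mathcal A(S)-\mathcal A(S^I)\| .$$

We keep their assumptions of non-negativity, Lipschitz continuity and smoothness, with the constants set to one. We replace their assumptions at the optimum by a local PL inequality.

**Definition 2 (Regular Loss).** Let $\kappa\ge1$. A loss $f$ with initialization $w_0$ is *$\kappa$-regular* if two conditions hold.

1. Every $f(\cdot,z)$ is non-negative, $1$-Lipschitz and $1$-smooth.
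2. For some $\mu\ge1/\kappa$, every training set $S$ satisfies $\mathcal E_S(w_0)\le1$ and
$$\|\nabla F_S(w)\|^2\ge2\mu\,\mathcal E_S(w)\qquad\text{whenever}\quad\|w-w_0\|\le12\sqrt{\mathcal E_S(w_0)/\mu}.\tag{1}$$

On a regular loss, gradient descent stays in this ball and converges linearly to a global minimizer. Our lower bounds remain true, with different constants, if $12$ is replaced by any larger number.

**Theorem 1 (Instability of Every Fine-Tuning Method).** *There are universal constants $\varepsilon_0,c,C>0$ with the following property. Suppose that*
$$n\ge C,\qquad\kappa\ge C\log^2n,\qquad d\ge Cn\log^2n .$$
*Then there is a $\kappa$-regular loss on $\mathbb R^d$ such that, for every algorithm $\mathcal A$ and every $k\in[n/100,n/2]$, some distribution $\mathcal D$ satisfies*
$$\Pr\Big[\text{both outputs are $\varepsilon_0$-optimal for their training sets and }\|\mathcal A(S)-\mathcal A(S^I)\|\le c\Big]\le0.01 .$$
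*The same statement holds with $S^I$ replaced by an independent sample $S'\sim\mathcal D^n$.*

Appendix A.1 gives the proof. The theorem applies to regularization, noise injection, weight averaging, re-training and every other procedure that ends with nearly minimal training loss.

The hard loss is benign in other respects. It has a global minimizer within distance $O(\log n)$ of $w_0$. Every minimizer of its training loss has expected excess population loss $O(1/n)$. The difficulty lies only in choosing among the minimizers consistently.

The last assertion of the theorem also concerns seeds. Suppose a method reads $n$ examples sampled from $\mathcal D$. Changing only the seed that selects those examples then changes the output by a constant.

**Idea of the proof.** We construct a surface whose points encode walks in $\mathbb R^m$. The loss asks the weights to lie on this surface and asks the walk to end at a multiple of the sample mean.

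A walk can be extended cheaply in any direction, which gives the PL inequality. In contrast, a small change to a step taken $j$ steps earlier is magnified by a factor of $2^j$ in the weights. Two nearby solutions must therefore share all but their last steps almost exactly.

Discarding those last steps turns a merely stable algorithm into a mean estimator whose output is almost exactly unchanged when data are removed. Such an estimator needs a sample size proportional to $m$.

Theorem 1 also has a consequence for the removal of a single example.

**Corollary 1.** *For the loss of Theorem 1 and every $\varepsilon_0$-accurate algorithm, some distribution satisfies*
$$\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S)-\mathcal A(S^i)\|^2\ge\frac cn .$$

The proof is in Appendix A.2. In the strongly convex Taylor model this quantity is of order $1/n^2$. Without the approximation, no accurate algorithm recovers that rate.

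### 2.3 Stability Analysis for All Model Sizes

We next quantify how much more data, or fewer tunable parameters, can help. Define
$$\mathrm{Opt}=\sup_f\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathrm{Stab}_{n,k}(\mathcal A,\mathcal D),$$
where $f$ ranges over $\kappa$-regular losses on $\mathbb R^d$ and $\mathcal A$ ranges over $\varepsilon$-accurate algorithms.

**Theorem 2 (Optimal Stability of Fine-Tuning).** *Suppose that $n,\kappa\ge C$, $d\ge C\log^3n$, $0<\varepsilon\le\varepsilon_0$ and $1\le k\le n/2$. Then*
$$\frac{c}{\log^2n}\cdot\frac{\sqrt k}{n}\min\big\{e^{c\sqrt\kappa},\sqrt d,\sqrt k\big\}\ \le\ \mathrm{Opt}\ \le\ C\Big(\frac\kappa\varepsilon\Big)^3\cdot\frac{\sqrt k}{n}\min\Big\{\Big(\frac\kappa\varepsilon\Big)^{C\kappa},\sqrt d,\sqrt k\Big\}.$$

Appendix A.3 proves the lower bound, and Section 3 supplies the upper bound. The factor $\sqrt k/n$ is the convex rate, and the minimum is the additional cost of non-convexity. For fixed $\varepsilon$ and $C\log^2n\le\kappa\le(\log n)^{O(1)}$, the bounds give
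$$\mathrm{Opt}=\widetilde\Theta\Big(\frac{\min\{\sqrt{kd},\,k\}}{n}\Big),$$
where $\widetilde\Theta$ hides powers of $\log n$. We draw three conclusions.

First, when a fixed fraction of the data is removed, the optimum is $\widetilde\Theta(\min\{1,\sqrt{d/n}\})$. In the worst case, more data begin to help only when $n$ is comparable to $d$. This supports tuning fewer parameters on small datasets.

Second, a dimension-free guarantee at the convex rate must have a constant exponential in $\sqrt\kappa$. Exponential factors in non-convex stability bounds therefore cannot be removed by a better analysis or a better optimizer.

Third, expected leave-one-out stability can be misleading. It can be made $\widetilde O(1/n)$ on the very problem on which every accurate method is unstable under removal of one percent of the data.

## 3 Methods

Each term in the upper bound of Theorem 2 comes from one method. The three methods share a template. Put $\zeta=\sqrt{2\varepsilon/\kappa}$. At iteration $t$, choose a vector $g_t$ with
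$$\|g_t-\nabla F_S(w_t)\|\le\zeta/4 .\tag{2}$$
If $\|g_t\|\le3\zeta/4$, return $w_t$. Otherwise set $w_{t+1}=w_t-g_t$.

### 3.1 Randomly Stopped Gradient Descent

Randomly Stopped Gradient Descent (RSGD) uses $g_t=\nabla F_S(w_t)$. It replaces the stopping threshold by a single uniform draw from $[3\zeta/4,\zeta]$. Two nearby trajectories are then likely to stop at the same iteration.

### 3.2 Coupled Noise Injection

Coupled Noise Injection (CNI) draws $g_t$ uniformly from the ball (2), using correlated sampling (Broder, 1997; Angel and Spinka, 2019). For each iteration, the seed contains an independent unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. The vector $g_t$ is the location of the earliest point that falls in the ball.

A single run is simply gradient descent with uniform noise. We do not claim that this shared-seed implementation is computationally efficient.

### 3.3 Checked Minibatch Descent

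Checked Minibatch Descent (CMD) samples $B=\lceil128/\zeta^2\rceil$ examples with replacement and averages their gradients. It accepts the average as $g_t$ if its distance from $\nabla F_S(w_t)$ is at most a fresh uniform draw from $[\zeta/8,\zeta/4]$. Otherwise it tries again.

To sample one example, the seed assigns fresh i.i.d. uniform priorities to all indices. The method takes the available index of least priority.

**Theorem 3 (Stability Bounds for the Three Methods).** *Let $f$ be $\kappa$-regular, $0<\varepsilon\le1/2$ and $1\le k\le n/2$. All three methods are $\varepsilon$-accurate. For every fixed $S$ of size $n$,*
$$\mathbb E_{I,\omega}\|\mathcal A(S)-\mathcal A(S^I)\|\le\begin{cases}(\kappa/\varepsilon)^{C\kappa}\sqrt k/n&\text{for RSGD},\\ C(\kappa/\varepsilon)^3\sqrt{kd}/n&\text{for CNI},\\ C(\kappa/\varepsilon)^3\,k/n&\text{for CMD}.\end{cases}$$
*If every $f(\cdot,z)$ is also convex, the bound for RSGD improves to $C(\kappa/\varepsilon)^4\sqrt k/n$.*

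The proof is in Appendix A.4.

## 4 Related Works

Most work on algorithmic stability (Bousquet and Elisseeff, 2002) analyzes a particular algorithm. Hardt et al. (2016) treat stochastic gradient descent, and Taheri et al. (2024) and Ma et al. (2026) exploit the structure of neural networks. Charles and Papailiopoulos (2018) bound changes in loss values under PL conditions. Our example shows that the losses can be stable while the weights cannot. For fine-tuning, Fu, Yang et al. (2023) connect sparse updates with stability, and Bui and Wang (2026) analyze a rescaled gradient method. Soloff et al. (2024) stabilize arbitrary bounded predictors by bagging, which is related to the subsampling in CMD.

Limits that apply to whole classes of algorithms have been studied in convex optimization (Chen et al., 2018; Ahn et al., 2022) and in statistical estimation (Chakraborty et al., 2026). Closest to our work is replicability, which requires two runs with a shared seed to give *identical* outputs (Impagliazzo et al., 2022). Replicable mean estimation has a dimension-dependent cost (Bun et al., 2023; Hopkins et al., 2024). Hopkins et al. (2025) observe that this cost disappears when the outputs need only be close. They prove lower bounds for approximate replicability in agnostic classification, where accuracy itself already has a dimension-dependent cost. We show that the cost returns for Euclidean closeness on a PL problem, where accuracy is dimension-free.

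Several of our tools are known. The statistical argument adapts fingerprinting and tracing (Bun et al., 2014; Dwork et al., 2015). The geometry uses random Fourier features (Rahimi and Recht, 2007), random projections of manifolds (Baraniuk and Wakin, 2009) and sets of positive reach (Federer, 1959). Mapping a tree of walks to their endpoints is familiar from the theory of Lipschitz quotients (Johnson et al., 2002). The new step is to realize this geometry as a smooth PL loss of nearly linear dimension and to derive a stability lower bound from it.

## 5 Conclusion

We determined how the best achievable stability of fine-tuning depends on the sample size, the number of removed examples and the number of tunable parameters. Smoothness, linear convergence and proximity to the pre-trained weights do not suffice to stabilize an over-parameterized model by any method.

These are worst-case results about distances between weights, and our hard loss is not a standard network architecture. They show that a stronger guarantee for real networks must use further structure. We have not determined the polynomial factors in $\kappa/\varepsilon$, nor closed the gap between $e^{c\sqrt\kappa}$ and $(\kappa/\varepsilon)^{C\kappa}$. The latter gap matters only when $\kappa=O(\log^2n)$.

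# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

Lemmas 1 and 2 construct the surface. Lemma 3 shows that the loss is regular, and Lemma 4 extracts a mean estimate from any nearly optimal point. Lemma 5 supplies the statistical obstruction.

We use two standard facts about an $M\times J$ matrix $G$ with independent $N(0,1)$ entries. The first is (Davidson and Szarek, 2001)
$$\Pr\big[\|G\|>\sqrt M+\sqrt J+s\big]\le e^{-s^2/2}.\tag{3}$$
The second combines the matrix deviation inequality with Dudley's inequality (Vershynin, 2018, Theorems 9.1.1 and 8.1.3). If $\mathcal T\subset\mathbb R^J$ is bounded, contains $0$ and has covering numbers $\mathcal N(\mathcal T,s)$, then
$$\mathbb E\sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt M\|v\|\big|\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,s)}\,ds.\tag{4}$$

**Lemma 1.** *For every integer $p\ge1$ and every $R\ge2$, there is a smooth map $\varphi:\mathbb R^p\to\mathbb R^M$ with $M\le Cp\log R$ such that, for $\|x\|,\|x'\|\le R$,*
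$$\|\varphi(x)\|,\ \|D\varphi(x)\|,\ \|D^2\varphi(x)\|\le5,\qquad\|\varphi(x)-\varphi(x')\|\ge\tfrac1{100}\min\{1,\|x-x'\|\}.$$

*Proof.* Take independent $a_1,\dots,a_J\sim N(0,I_p)$ and put
$$\varphi_0(x)=J^{-1/2}\big(\cos\langle a_l,x\rangle,\ \sin\langle a_l,x\rangle\big)_{l\le J}.$$
Then $\|\varphi_0\|=1$ and $\|D^q\varphi_0(x)[h_1,\dots,h_q]\|^2=J^{-1}\sum_l\prod_i\langle a_l,h_i\rangle^2$.

As $J\to\infty$, these averages converge almost surely, uniformly over unit vectors $h_i$. The limit is $1$ for $q=1$, and is at most $15$ for $q\le3$ by Hölder's inequality. Likewise, $\|\varphi_0(x)-\varphi_0(x')\|^2\to2-2e^{-\|x-x'\|^2/2}$ uniformly on the ball of radius $R$.

We can therefore fix $J$ and a realization such that, on this ball:

- $\|D^q\varphi_0\|\le4$ for $q\le3$;
- $\|D\varphi_0(x)h\|\ge\|h\|/2$ for all $h$;
- $\|\varphi_0(x)-\varphi_0(x')\|\ge1/40$ whenever $\|x-x'\|\ge1/20$.

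Let $\mathcal T$ consist of all vectors
$$\varphi_0(x),\qquad\varphi_0(x)-\varphi_0(x'),\qquad D\varphi_0(x)h,\qquad D^2\varphi_0(x)[h,h']$$
with $\|x\|,\|x'\|\le R$ and $\|h\|,\|h'\|\le1$. These vectors have norm at most $4$ and depend $C$-Lipschitz continuously on at most $3p$ real parameters. Hence $\mathcal N(\mathcal T,s)\le(CR/s)^{3p}$ for $s\le4$, and the right side of (4) is at most $C\sqrt{p\log R}$.

For $M=\lceil Cp\log R\rceil$, some matrix $G'=G/\sqrt M$ thus changes the norm of every vector in $\mathcal T$ by at most $1/100$. Put $\varphi=G'\varphi_0$. The upper bounds follow immediately.

If $s=\|x-x'\|\le1/20$, Taylor's theorem gives $\|\varphi(x)-\varphi(x')\|\ge0.49s-2.5s^2\ge s/3$. For larger $s$, the distance is at least $1/40-1/100>1/100$. ∎

**The surface.** Fix integers $m\ge1$ and $N\ge2$. Let
$$\Omega=\big\{(t,y):\ 0\le t\le2N,\ \ y=(y_0,\dots,y_{2N}),\ \ y_j\in\mathbb R^m,\ \ \|y_j\|\le1\big\}.$$
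This set is compact and convex. With $a(s)=1/(1+e^{-s})$, define
$$\pi(t,y)=\sum_{j=0}^{2N}a(t-j)\,y_j,\qquad X(y)=(2^{-j}y_j)_{j=0}^{2N}.$$
Thus $\pi$ is the smoothed position at time $t$ of a walk with steps $y_j$, and $\|X(y)\|\le2$. We will use
$$a'=a(1-a),\quad a(s)\le\min\{1,e^s\},\quad1-a(s)\le\min\{1,e^{-s}\},\quad|a'(s)|,|a''(s)|\le e^{-|s|}.\tag{5}$$

Take $\varphi$ from Lemma 1 with $p=m(2N+1)$ and $R=2^{2N+1}$. Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-3/4,3/4]$. For $i\in\{0,1\}$, put
$$u_i(t,y)=\sum_{\substack{0\le l\le2N\\ l\equiv i\ (\mathrm{mod}\ 2)}}\chi(t-l)\,\varphi\big(2^lX(y)\big),\qquad\gamma(t,y)=\big(t,\ \pi(t,y),\ u_0(t,y),\ u_1(t,y)\big).$$
The map $\gamma$ has at most $CmN^2$ coordinates. For $d\ge CmN^2$ we pad it with zeros. Let $\Gamma=\gamma(\Omega)\subset\mathbb R^d$, and let $d_\Gamma(w)$ be the distance from $w$ to $\Gamma$.

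For an integer $l\in[0,2N]$, define
$$\Omega_l=\{(t,y)\in\Omega:|t-l|\le3/4\},\qquad\|(t,y)\|_l^2=t^2+\sum_j4^{l-j}\|y_j\|^2 .$$
These local norms describe a hyperbolic metric, in which old steps are exponentially expensive to change.

**Lemma 2.** *The following hold with constants independent of $m$ and $N$.*

*(a) On $\Omega_l$, the first and second derivatives of $\gamma$ are bounded by $C$ with respect to $\|\cdot\|_l$.*

*(b) Let $p=(t,y)$ and $p'$ in $\Omega$ satisfy $\|\gamma(p)-\gamma(p')\|<1/100$, and let $l$ be an integer nearest to $t$. Then $p,p'\in\Omega_l$ and $\|p-p'\|_l\le100\|\gamma(p)-\gamma(p')\|$. In particular, $\gamma$ is injective.*

*(c) There is a universal $\tau\in(0,1]$ such that every $w$ with $d_\Gamma(w)<2\tau$ has a unique nearest point $P(w)\in\Gamma$. On this set, $P$ is $2$-Lipschitz and $\nabla d_\Gamma^2(w)=2(w-P(w))$.*

*Proof.* (a) Only the indices $l-1,l,l+1$ contribute to $u_0$ and $u_1$ on $\Omega_l$. Since $\|(t,y)\|_l^2=t^2+\|2^lX(y)\|^2$, their derivatives are bounded by Lemma 1.

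The map $\pi$ is linear in $y$, and its first two derivatives in $t$ have norm at most $\sum_je^{-|t-j|}\le4$. An increment $h$ of $y$ with $\|(0,h)\|_l\le1$ has $\|h_j\|\le2^{j-l}$. For $q\in\{0,1\}$, (5) therefore gives
$$\Big\|\sum_ja^{(q)}(t-j)h_j\Big\|\le\sum_j\min\{1,e^{t-j}\}\,2^{j-l}\le C,$$
because $2<e$.

(b) The first coordinates differ by less than $1/100$, so both points lie in $\Omega_l$. On $\Omega_l$, the block $u_i$ with $i\equiv l$ equals $\varphi(2^lX(y))$. The claim follows from the lower bound in Lemma 1.

(c) Let $\gamma(p)$ be a nearest point to $w$, and let $p'\in\Omega$. Convexity of $\Omega$ gives the optimality condition
$$\langle w-\gamma(p),\ D\gamma(p)(p'-p)\rangle\le0.\tag{6}$$
If $\|\gamma(p')-\gamma(p)\|<1/100$, then (a), (b) and Taylor's theorem give
$$\|\gamma(p')-\gamma(p)-D\gamma(p)(p'-p)\|\le C_1\|\gamma(p')-\gamma(p)\|^2$$
for a universal $C_1\ge100$. Together with (6), this yields
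$$\langle w-\gamma(p),\ \gamma(p')-\gamma(p)\rangle\le C_1d_\Gamma(w)\,\|\gamma(p')-\gamma(p)\|^2.\tag{7}$$
If $\|\gamma(p')-\gamma(p)\|\ge1/100$, then (7) holds by Cauchy–Schwarz.

Put $\tau=1/(8C_1)$. Let $w,w'$ be within $2\tau$ of $\Gamma$, with nearest points $P,P'$. Adding the two corresponding instances of (7) gives
$$\|P-P'\|^2\le\langle w-w',P-P'\rangle+\tfrac12\|P-P'\|^2 .$$
Hence $\|P-P'\|\le2\|w-w'\|$, which also proves uniqueness. Finally,
$$\|w'-P'\|^2-\|w-P'\|^2\le d_\Gamma^2(w')-d_\Gamma^2(w)\le\|w'-P\|^2-\|w-P\|^2 .$$
Both bounds equal $2\langle w-P,w'-w\rangle+O(\|w'-w\|^2)$, which gives the gradient. ∎

**The loss.** Write $w=(t,x,u)$, where $t\in\mathbb R$ and $x\in\mathbb R^m$ are the first two blocks. Define
$$\psi(w)=1-\big(1-d_\Gamma(w)^2/\tau^2\big)_+^2,\qquad b(t)=2-\sin(t/N).$$
The function $\psi$ takes values in $[0,1]$ and vanishes exactly on $\Gamma$. By Lemma 2(c),
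$$\nabla\psi(w)=\frac4{\tau^2}\big(1-d_\Gamma(w)^2/\tau^2\big)_+\,(w-P(w))$$
when $d_\Gamma(w)<2\tau$, and $\nabla\psi(w)=0$ when $d_\Gamma(w)\ge\tau$. Hence $\psi$ is $C$-Lipschitz and $C$-smooth on $\mathbb R^d$. Moreover,
$$\psi\le\|\nabla\psi\|^2+2\psi^2.\tag{8}$$
To see this, put $s=d_\Gamma^2/\tau^2$. If $s\ge1/2$, then $\psi\ge3/4$. If $s\le1/2$, then $\|\nabla\psi\|^2\ge4s\ge\psi$.

Let $h$ be the Huber function, equal to $\|v\|^2/2$ for $\|v\|\le1$ and to $\|v\|-1/2$ otherwise. Examples are vectors $z\in\mathbb R^m$. Put $\hat z=r_0z/2$ if $\|z\|\le2$, and $\hat z=0$ otherwise. The universal constant $r_0\le1/4$ is chosen in Lemma 3. Our loss is
$$f(w,z)=c_1\Big[h(x/N)-\langle x/N,\hat z\rangle+\tfrac12\|\hat z\|^2+b(t)\psi(w)\Big],\qquad w_0=\gamma(0,0).\tag{9}$$
It is non-negative. For a small universal $c_1\le1$, independent of $r_0$, it is $1$-Lipschitz and $1$-smooth.

Let $\hat z_S$ be the mean of the $\hat z_i$. Since $\sum_ja(N-j)=N+1/2$, the choice $t=N$ and $y_j=N\hat z_S/(N+1/2)$ gives a point of $\Gamma$ with $x/N=\hat z_S$. It follows that
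$$\mathcal E_S(w)=c_1\big[H(x/N)+b(t)\psi(w)\big],\qquad H(v)=h(v)-\langle v,\hat z_S\rangle+\tfrac12\|\hat z_S\|^2.\tag{10}$$
Here $H(v)=\|v-\hat z_S\|^2/2$ for $\|v\|\le1$, and $H(v)\ge(1-r_0)^2/2\ge1/4$ otherwise.

The same formula holds for the population loss, with $\mathbb E\hat z$ in place of $\hat z_S$. Every training minimizer therefore has excess population loss $c_1\|\hat z_S-\mathbb E\hat z\|^2/2$, whose expectation is at most $1/n$.

**Lemma 3.** *For a suitable universal $r_0$, the loss (9) is $CN^2$-regular.*

*Proof.* Write $G=\mathcal E_S/c_1$, and let $\|w-w_0\|\le N$. Then $|t|\le N$ and $\|x\|\le N$. Put $r=x/N-\hat z_S$. Let $\hat r=r/\|r\|$, with $\hat r=0$ if $r=0$. We have
$$G=\tfrac12\|r\|^2+b\psi,\qquad\nabla G=(b'\psi,\ r/N,\ 0)+b\nabla\psi,\qquad-\frac1N\le b'\le-\frac1{2N}.\tag{11}$$

We first find a vector $e=(1,-\hat r/10,e_u)$ with $\|e\|\le C$ and $\langle\nabla\psi(w),e\rangle\le0$. If $d_\Gamma(w)\ge\tau$, take $e_u=0$.

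Otherwise write $P(w)=\gamma(p)$ with $p=(s,y)$, so that $s<N+1<2N$. The number $\sigma=\sum_ja'(s-j)$ is at least $a'(1/2)>1/10$. Hence $v=-\hat r/(10\sigma)$ has norm at most one. Consider the direction
$$q=\Big(1,\ \big((1-a(s-j))(v-y_j)\big)_j\Big).$$
It moves each $y_j$ toward $v$, so $p+\lambda q\in\Omega$ for small $\lambda\ge0$. For an integer $l$ nearest to $s$, (5) gives
$$\|q\|_l^2\le1+4\sum_j4^{l-j}\min\{1,e^{-2(s-j)}\}\le C .$$
Put $e=D\gamma(p)q$. Then $\|e\|\le C$ by Lemma 2(a), and $\langle\nabla\psi(w),e\rangle\le0$ by (6). The first block of $e$ is $1$. Since $a'=a(1-a)$, its second block is
$$\sum_j\big[a'(s-j)y_j+a'(s-j)(v-y_j)\big]=\sigma v=-\hat r/10 .$$
This proves that the required vector exists.

By (11), $\langle\nabla G,e\rangle\le-\|r\|/(10N)-\psi/(2N)$. Therefore
$$\|r\|+\psi\le CN\|\nabla G\| .$$
Using (11) again, together with $b\ge1$, we get $\|\nabla\psi\|\le\|\nabla G\|+(\psi+\|r\|)/N\le C\|\nabla G\|$. Now (8) and $b\le3$ give
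$$G\le\tfrac12\|r\|^2+3\|\nabla\psi\|^2+6\psi^2\le C_2N^2\|\nabla G\|^2,$$
where $C_2$ is universal and independent of $r_0$.

Thus the PL inequality holds on the ball of radius $N$, with $\mu=c_1/(2C_2N^2)$. Also $\mathcal E_S(w_0)=c_1\|\hat z_S\|^2/2\le c_1r_0^2/2\le1$. The radius required in (1) is consequently at most $12\sqrt{C_2}\,r_0N$. This is at most $N$ for $r_0=\min\{1/4,\,1/(12\sqrt{C_2})\}$. ∎

Fix $\alpha=10^{-4}$. Call $S$ *bounded* if all its examples have norm at most $2$. Write $\bar z_S$ for the mean of its examples.

**Lemma 4.** *There is a universal $\varepsilon_0\in(0,1/2]$ such that, for $N\ge C$, some map $Q:\mathbb R^d\times[0,1]\to\mathbb R^m$ has the following properties.*

*(a) If $S$ is bounded and $w$ is $\varepsilon_0$-optimal for $S$, then $\|Q(w,U)-\bar z_S\|\le\alpha$ for all $U$.*

*(b) If $w$ and $w'$ are each $\varepsilon_0$-optimal for some training set, and $U$ is uniform on $[0,1]$, then*
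$$\Pr_U\big[\|Q(w,U)-Q(w',U)\|>e^{-cN}\|w-w'\|\big]\le200\|w-w'\|.\tag{12}$$

*Proof.* Put $\varepsilon_0=c_1\alpha^2r_0^2/32$ and $L=\alpha r_0N/8$. Take $N$ large enough that $L\ge6$. By (10), an $\varepsilon_0$-optimal point satisfies $d_\Gamma(w)<\tau$ and $\|x/N-\hat z_S\|\le\alpha r_0/4$.

When $d_\Gamma(w)<\tau$, write $P(w)=\gamma(s,y)$ and define
$$Q(w,U)=\frac2{r_0N}\sum_{0\le j\le s-L+U}y_j .$$
Elsewhere put $Q=0$.

(a) By (5), replacing each coefficient $a(s-j)$ in $\pi$ by $\mathbf 1\{j\le s\}$ changes $\pi$ by at most $\sum_je^{-|s-j|}\le4$. Moving the cutoff to $s-L+U$ removes at most $L+1$ terms. Also $\|x-\pi(s,y)\|\le1$. For bounded $S$ we have $\hat z_S=r_0\bar z_S/2$, and so
$$\|Q(w,U)-\bar z_S\|\le\frac2{r_0}\Big(\frac{\alpha r_0}4+\frac{L+6}N\Big)\le\alpha .$$

(b) We may assume that $\|w-w'\|<1/200$. Write $P(w')=\gamma(s',y')$, and let $l$ be an integer nearest to $s$. Lemma 2(b,c) gives
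$$|s-s'|\le2\|w-w'\|,\qquad\|y_j-y'_j\|\le200\cdot2^{j-l}\|w-w'\| .$$
The cutoffs $\lfloor s-L+U\rfloor$ and $\lfloor s'-L+U\rfloor$ differ with probability $|s-s'|$. When they agree,
$$\|Q(w,U)-Q(w',U)\|\le C\|w-w'\|\sum_{j\le s-L+1}2^{j-l}\le C2^{-L}\|w-w'\| .$$
This is at most $e^{-cN}\|w-w'\|$ when $N\ge C$. ∎

**The data.** Suppose that $C\log n\le m\le n$. Let $\theta,\xi_1,\dots,\xi_n$ be independent $N(0,I_m/m)$ vectors, and put $z_i=\theta+\xi_i$. Given $\theta$, the sample is i.i.d. from $\mathcal D_\theta=N(\theta,I_m/m)$. It suffices to prove our bounds on average over $\theta$.

Let $I$, $\omega$ and $U$ be independent of each other and of these vectors. Write
$$W=\mathcal A(S),\qquad W'=\mathcal A(S^I),\qquad Q=Q(W,U),\qquad Q'=Q(W',U).$$
Call $U$ *exceptional* if the event in (12) occurs for $W$ and $W'$. Put
$$\Delta=\bar z_S-\bar z_{S^I}=\frac1{n-k}\sum_{i\in I}(\xi_i-\bar\xi),\qquad\delta^2=\frac k{n(n-k)} .$$
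Given $I$, the vector $\Delta$ has law $N(0,\delta^2I_m/m)$.

Let $\Xi$ be the matrix with rows $\xi_i$, and let $\Xi_J$ be its submatrix with rows in $J$. Let $\mathcal G$ be the event that $S$ is bounded and
$$\|\Xi\|\le3\sqrt{n/m},\qquad\|\Xi_J\|\le1+6\sqrt{|J|\log n/m}\quad\text{for all }J.\tag{13}$$
Let $\mathcal G^+=\mathcal G\cap\{\delta/2\le\|\Delta\|\le2\delta\}$.

For $n\ge C$ we have $\Pr[\mathcal G^+]\ge1-n^{-9}$. Indeed, the conditions on $\|z_i\|$ and $\|\Delta\|$ fail with total probability at most $(n+2)e^{-cm}$, by chi-squared concentration. The first bound in (13) follows from (3) with $s=\sqrt n$. For the second, apply (3) with $s=\sqrt{24|J|\log n}$ and sum over $J$. The resulting failure probability is at most $\sum_{j\ge1}n^{-11j}$.

Define two error vectors as follows.

- Put $v=Q-\bar z_S$ if $\mathcal G$ holds and $W$ is $\varepsilon_0$-optimal for $S$. Otherwise put $v=0$.
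- Put $v'=Q'-\bar z_{S^I}$ if $S^I$ is bounded and $W'$ is $\varepsilon_0$-optimal for $S^I$. Otherwise put $v'=0$.

Both have norm at most $\alpha$, by Lemma 4(a). The vector $v$ does not depend on $I$, and $v'$ is a function of $(I,S^I,\omega,U)$. Finally, put
$$Y_1=\big\langle v',\ \Delta-\mathbb E[\Delta\mid I,S^I]\big\rangle,\qquad Y=Y_1-\langle v,\Delta\rangle .$$

**Lemma 5.** *We have $\mathbb EY=0$ and $\mathbb EY^2\le38\alpha^2\delta^2/m$. If $\mathcal G^+$ holds and both outputs are $\varepsilon_0$-optimal, then*
$$Y\ge\delta^2/5-2\delta\|Q-Q'\|.\tag{14}$$

*Proof.* Given $(I,S^I)$, the posterior mean of $\theta$ is $\frac{n-k}{n-k+1}\bar z_{S^I}$. Hence $\Delta$ is conditionally Gaussian with mean
$$-\frac{k}{n(n-k+1)}\,\bar z_{S^I}.\tag{15}$$
Its conditional covariance is at most the unconditional covariance $\delta^2I_m/m$. Thus, given $(I,S^I,\omega,U)$, the variable $Y_1$ is a centered Gaussian with variance at most $\alpha^2\delta^2/m$.

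For fixed numbers $a_1,\dots,a_n$, write $\Sigma(a)=\frac1{n-k}\sum_{i\in I}(a_i-\bar a)$. The formulas for sampling without replacement give
$$\mathbb E_I\Sigma(a)=0,\qquad\mathbb E_I\Sigma(a)^2\le\frac{\delta^2}{n-1}\sum_ia_i^2.\tag{16}$$
Condition on everything except $I$, and take $a_i=\langle v,\xi_i\rangle$. Then $\Sigma(a)=\langle v,\Delta\rangle$. By (13) and the definition of $v$, we have $\sum_ia_i^2\le9\alpha^2n/m$. So $\langle v,\Delta\rangle$ has mean zero and second moment at most $18\alpha^2\delta^2/m$. The first two claims follow.

Under the hypotheses of the last claim, $v'-v=\Delta-(Q-Q')$, and the vector (15) has norm at most $2\delta^2$. Therefore
$$Y\ge\|\Delta\|^2-\|\Delta\|\,\|Q-Q'\|-2\alpha\delta^2\ge\delta^2/5-2\delta\|Q-Q'\| .\qquad∎$$

**Proof of Theorem 1.** Take $m=n$ and $N=\lceil C\log n\rceil$, with the constant large enough that $e^{-cN}\le1/n$ in (12). The loss (9) then has the required dimension and condition number, by Lemma 3.

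Consider the event that both outputs are $\varepsilon_0$-optimal and $\|W-W'\|\le10^{-5}$. By (12), the probability that this event occurs and $U$ is exceptional is at most $0.002$.

Suppose that it occurs, that $U$ is not exceptional, and that $\mathcal G^+$ holds. Then $\|Q-Q'\|\le10^{-5}/n\le\delta/20$, so (14) gives $Y\ge\delta^2/10$. Since $\delta^2\ge1/(100n)$, Chebyshev's inequality and Lemma 5 give
$$\Pr[Y\ge\delta^2/10]\le\frac{3800\,\alpha^2}{\delta^2n}\le0.0038 .$$
The event therefore has probability at most $0.002+0.0038+n^{-9}<0.01$. This bound is an average over $\theta$, so it holds for some $\mathcal D_\theta$.

Now let $S'$ be a second sample, independent of $S$ given $\theta$. Put $\Delta=\bar z_S-\bar z_{S'}$ and $\delta^2=2/n$. Define each of $v,v'$ to be the corresponding estimation error if its sample is bounded and its output is $\varepsilon_0$-optimal, and to be zero otherwise. Use
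$$Y=\big\langle v',\Delta-\mathbb E[\Delta\mid S']\big\rangle-\big\langle v,\Delta-\mathbb E[\Delta\mid S]\big\rangle .$$
Each term is conditionally a centered Gaussian with variance at most $\alpha^2\delta^2/n$. Hence $\mathbb EY^2\le4\alpha^2\delta^2/n$. The two conditional means are $-\bar z_{S'}/(n+1)$ and $\bar z_S/(n+1)$, which have norm at most $\delta^2$ for bounded samples.

Thus (14) holds whenever both samples are bounded, both outputs are $\varepsilon_0$-optimal and $\delta/2\le\|\Delta\|\le2\delta$. The preceding argument applies unchanged. ∎

## A.2 Proof of Corollary 1

We may assume that the left side of the claimed inequality is finite. By the last assertion of Theorem 1, some distribution satisfies $\mathbb E\|\mathcal A(S)-\mathcal A(S')\|^2\ge c$.

Let $S^{(i)}$ be obtained from $S$ by replacing $z_i$ with an independent copy. Fix the seed, apply the Efron–Stein inequality to each coordinate, and average over the seed. This gives
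$$\mathbb E\|\mathcal A(S)-\mathcal A(S')\|^2\le\sum_i\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2\le4\sum_i\mathbb E\|\mathcal A(S)-\mathcal A(S^i)\|^2 .$$
The second inequality compares both outputs with $\mathcal A(S^i)$. Dividing by $4n$ proves the claim. ∎

## A.3 Proof of Theorem 2

The upper bound follows from Theorem 3. For the lower bound we keep the leave-$k$-out setting of Appendix A.1. We first bound the contribution of a rare event to $\mathbb EY$.

**Lemma 6.** *If $\Pr[\mathcal B]\le p$ and $p\ge n^{-9}$, then*
$$\mathbb E\big[|Y|\mathbf 1_{\mathcal B}\big]\le C\delta\Big(\frac{p\log n}{\sqrt m}+\sqrt{\frac pn}\Big).$$

*Proof.* Let $a_i=\langle v,\xi_i\rangle$, $\lambda=12\sqrt{\log n/m}$ and $J=\{i:|a_i|>\lambda\}$. Write $a=a^{\rm small}+a^{\rm large}$, where $a^{\rm large}$ is the restriction of $a$ to $J$. This decomposition does not depend on $I$.

We have $\|a^{\rm large}\|\ge\lambda\sqrt{|J|}$. If $v\ne0$, then (13) holds and gives
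$$\|a^{\rm large}\|\le1+\tfrac12\lambda\sqrt{|J|}\le1+\tfrac12\|a^{\rm large}\| .$$
So $\|a^{\rm large}\|\le2$ in all cases. By (16) and Cauchy–Schwarz,
$$\mathbb E\big[|\Sigma(a^{\rm large})|\mathbf 1_{\mathcal B}\big]\le\delta\sqrt{8p/n}.$$

Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\Pr\big[|\Sigma(a^{\rm small})|>s\big]\le2\exp\Big(-\frac{s^2(n-k)^2}{2k\lambda^2}\Big)\le2\exp\Big(-\frac{s^2}{4\delta^2\lambda^2}\Big).$$
The variable $Y_1$ is conditionally Gaussian with variance at most $\delta^2/m$. Hence $Z=Y_1-\Sigma(a^{\rm small})$ satisfies
$$\Pr[|Z|>s]\le4\exp\big(-cs^2m/(\delta^2\log n)\big).$$
For $s_0=C\delta\log n/\sqrt m$ with $C$ large, it follows that
$$\mathbb E\big[|Z|\mathbf 1_{\mathcal B}\big]\le s_0p+\int_{s_0}^\infty\Pr[|Z|>s]\,ds\le s_0(p+n^{-9}).$$
Since $Y=Z-\Sigma(a^{\rm large})$, the lemma follows. ∎

**Proof of the lower bound.** Choose
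$$N=\min\{\lfloor c\sqrt\kappa\rfloor,\ \lceil C\log n\rceil\},\qquad m=\min\{n,\ \lfloor d/(CN^2)\rfloor\}.$$
With suitable constants, the loss (9) fits in $\mathbb R^d$ and is $\kappa$-regular. The hypotheses of the theorem ensure that $N\ge C$ and $m\ge C\log n$.

Let $A=e^{cN}$, with $c$ as in (12). By the choice of $N$, either $A\ge n$ or $A\ge e^{c'\sqrt\kappa}$ for a universal $c'>0$.

Let $\mathcal A$ be $\varepsilon$-accurate, so that both outputs are $\varepsilon_0$-optimal almost surely. Put $\rho=\mathbb E\|W-W'\|$. Let $\mathcal B$ be the event that $\mathcal G^+$ fails or $U$ is exceptional. By (12),
$$\Pr[\mathcal B]\le p:=200\rho+n^{-9}.$$
If $p>1/2$, then $\rho\ge c$, which suffices. Otherwise Lemmas 5 and 6 give
$$0=\mathbb EY\ \ge\ \frac{\delta^2}{10}-\frac{2\delta\rho}A-C\delta\Big(\frac{p\log n}{\sqrt m}+\sqrt{\frac pn}\Big).$$
One of the three subtracted terms is at least $\delta^2/30$. Since $\rho\le p$ and $\delta\ge\sqrt k/n$, we obtain
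$$p\ge c\min\Big\{\delta A,\ \frac{\delta\sqrt m}{\log n},\ \delta^2n\Big\}\ge c\,\frac{\sqrt k}n\min\Big\{A,\ \frac{\sqrt m}{\log n},\ \sqrt k\Big\}.$$
For $n\ge C$ the right side exceeds $2n^{-9}$. The same bound therefore holds for $\rho$, with a smaller constant.

Finally, $\sqrt m\ge c\min\{\sqrt n,\sqrt d/\log n\}$ and $k\le n$. Hence
$$\mathbb E_\theta\,\mathrm{Stab}_{n,k}(\mathcal A,\mathcal D_\theta)=\rho\ \ge\ \frac c{\log^2n}\cdot\frac{\sqrt k}n\min\{e^{c\sqrt\kappa},\sqrt d,\sqrt k\}.$$
Taking the supremum over $\theta$ completes the proof. ∎

## A.4 Proof of Theorem 3

We first analyze the common template, using the usual path-length argument for PL functions.

**Lemma 7.** *Every run satisfying (2) stops by iteration $T=\lceil6\kappa\log(6\kappa/\varepsilon)\rceil$. Its output is $\varepsilon$-optimal and lies within $12\sqrt\kappa$ of $w_0$. The same holds for RSGD.*

*Proof.* Write $E_t=\mathcal E_S(w_t)$. If the run does not stop at iteration $t$, the error in (2) is at most $\|g_t\|/3$. Smoothness then gives
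$$E_{t+1}\le E_t-\|g_t\|^2/6.\tag{17}$$
If $w_t$ lies in the ball in (1), we also have $\|g_t\|\ge\frac34\|\nabla F_S(w_t)\|\ge\frac34\sqrt{2\mu E_t}$. Consequently,
$$E_{t+1}\le\Big(1-\frac{3\mu}{16}\Big)E_t,\qquad\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{\|g_t\|^2}{12\sqrt{E_t}}\ge\frac{\sqrt{2\mu}}{16}\|g_t\| .$$
Summing the second inequality bounds the path length by $12\sqrt{E_0/\mu}$. By induction, all iterates lie in the ball.

By (17), a run can continue only if $E_t>3\zeta^2/32=3\varepsilon/(16\kappa)$. The geometric decrease therefore forces it to stop by iteration $T$. At the output the gradient has norm at most $\zeta$, so (1) bounds the excess loss by $\zeta^2/(2\mu)\le\varepsilon$.

An RSGD run is an initial segment of a template run, and it also ends with gradient norm at most $\zeta$. ∎

**Proof of Theorem 3.** Accuracy follows from Lemma 7, which also shows that any two outputs are within $24\sqrt\kappa$ of each other. Put $\delta_I(w)=\|\nabla F_S(w)-\nabla F_{S^I}(w)\|$. For $w$ independent of $I$, applying (16) to each coordinate gives
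$$\mathbb E_I\,\delta_I(w)\le\sqrt{\frac k{(n-k)(n-1)}}\le\bar\delta:=\frac{2\sqrt k}n.\tag{18}$$
We apply this along the run on $S$, which is independent of $I$.

*RSGD.* Let $w_t$ and $w'_t$ be the gradient descent trajectories on $S$ and $S^I$, continued without stopping. Put $e_t=\|w_t-w'_t\|$. Smoothness gives $e_{t+1}\le2e_t+\delta_I(w_t)$, so $\mathbb Ee_t\le2^t\bar\delta$.

The two gradient norms at iteration $t$ differ by at most $e_t+\delta_I(w_t)$. The stopping times differ only if the threshold lies between these norms for some $t\le T$. The expected distance between the outputs is therefore at most
$$\sum_{t\le T}\mathbb Ee_t+24\sqrt\kappa\cdot\frac4\zeta\sum_{t\le T}(\mathbb Ee_t+\bar\delta)\le(\kappa/\varepsilon)^{C\kappa}\frac{\sqrt k}n .$$
For convex losses the gradient step is non-expansive (Hardt et al., 2016), so $\mathbb Ee_t\le t\bar\delta$. The left side is then at most $CT^2\kappa\varepsilon^{-1/2}\bar\delta\le C(\kappa/\varepsilon)^4\sqrt k/n$.

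*CNI.* Consider two balls of radius $r$ whose centers are at distance $s$. They select the same Poisson point whenever the earliest point in their union lies in their intersection.

Let $V_j$ be the volume of the unit ball in $\mathbb R^j$. Slicing parallel to the line of centers shows that the symmetric difference has volume at most $2sV_{d-1}r^{d-1}$. The selections thus differ with probability at most $2sV_{d-1}/(rV_d)\le2s\sqrt d/r$.

The runs coincide until their first different selection. By (18) and a union bound, their outputs differ with probability at most $8(T+1)\sqrt d\,\bar\delta/\zeta$. Multiplying by $24\sqrt\kappa$ gives the claimed bound.

*CMD.* A minibatch gradient has mean squared error at most $1/B$. By Markov's inequality, each attempt is accepted with probability at least $1/2$. The run on $S$ therefore makes at most $2(T+1)$ attempts in expectation.

The runs can first diverge at an attempt in only two ways. One of the sampled indices may belong to $I$, which has probability at most $Bk/n$. Alternatively, the minibatches may agree while the acceptance threshold separates the two measured errors. Those errors differ by at most $\delta_I(w_t)$, so this has probability at most $8\bar\delta/\zeta$.

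Summing over the attempts of the run on $S$, the outputs differ with probability at most
$$2(T+1)\Big(\frac{Bk}n+\frac{8\bar\delta}\zeta\Big)\le CT\,\frac\kappa\varepsilon\cdot\frac kn .$$
Multiplying by $24\sqrt\kappa$ gives the claimed bound. ∎
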